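**Research Article**

Claude

*Autonomous unpublished manuscript*

# When Do the Feasible Initial Values Determine the Terminal State Constraint of a Linear Stochastic System with Jumps?

**Abstract.** We consider time-invariant linear stochastic systems with fully controlled diffusion and jump coefficients, whose terminal state must lie in a compact convex set $K\subset\mathbb R^n$. We ask whether the set of feasible initial values determines $K$, and answer this for a $d$-dimensional Brownian motion and any nonzero nonatomic Lévy measure $\lambda$. All forward systems determine $K$ if and only if $n=1$, or $\lambda$ is finite and either $d=0$ or $n=2$. In the remaining cases, two distinct origin-symmetric constraints with smooth support functions have the same feasible set, for some forward system and some horizon, exactly when neither contains the other. Finally, all monotone fully coupled forward-backward systems, with both initial values recorded, determine $K$ if and only if $n=1$, or $\lambda$ is finite and $d=0$.

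## 1. Introduction

A financial position is often required to lie in a prescribed set at a fixed date, for instance to keep several accounts between given limits. When prices move both continuously and by jumps, the position is steered by two controls, one for each source of randomness. What can be seen today is the set of endowments from which the requirement can be met. We study how much this set reveals about the requirement.

Almost sure terminal constraints are usually handled by taking the terminal state as the control variable; see Bielecki et al. [1], Ji and Zhou [2], and Ji and Wei [3]. Wei [4] extended the method to fully coupled forward-backward stochastic differential equations with jumps and obtained a maximum principle for a convex constraint $K$. The same backward point of view underlies Peng's rank condition [5]; for later work on controllability, see [6, 7]. Sets of initial values of backward equations appear in [8, 9]. These works take the terminal data as given. To our knowledge, the recovery of $K$ from its feasible set has not been considered.

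For a linear system without noise, the feasible set is an invertible linear image of $K$. With noise it is a Minkowski average of random linear images of $K$. Injectivity of rotation equivariant Minkowski additive maps can be read from their multipliers [10]. Our maps have no such symmetry, and the question becomes one of backward uniqueness for a degenerate nonlocal equation on the sphere.

Backward uniqueness was proved by Lions and Malgrange [11] for nondegenerate parabolic equations and by Wang and Zhang [12] for a class of Kolmogorov operators. Lasiecka, Renardy, and Triggiani [13] and Renardy [14] derived it from resolvent bounds on a ray in the left half-plane. The classical failures of unique continuation, due to Pliś [15] and Miller [16], use specially designed coefficients that depend on the evolution variable. Here the system is autonomous, and the feasible sets form a semigroup generated by a matrix Lévy process. Since an infinitely divisible characteristic function has no zeros, one might expect that no information is ever lost. This is false.

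For a nonzero nonatomic Lévy measure $\lambda$ on the mark space $E$, Theorems 7 and 9 give the following answer. "Yes" means that every system determines every compact convex constraint, and "no" means that some system does not. Coupled systems are assumed monotone, and both of their initial values are recorded.

| Noise | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\lambda(E)<\infty$, $d=0$ | yes | yes | yes |
| $\lambda(E)<\infty$, $d\ge1$ | yes | forward: yes; coupled: no | no |
| $\lambda(E)=\infty$ | yes | no | no |

Where forward systems can fail, Theorem 8 shows that strict inclusion is the only obstacle to confusing two origin-symmetric constraints with smooth support functions. The positive entries hold for every $\lambda$. We do not decide the negative entries when $\lambda=0$ or $\lambda$ has atoms.

The positive result in the plane combines a Carleman estimate in the manner of [11] with a perturbation determinant and the Phragmén–Lindelöf idea of [13]. The counterexamples use the transfer to ever higher frequencies of [15, 16]. The new point is to produce this transfer with a fixed drift and a fixed positive jump measure.

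Section 2 formulates the problem and treats forward systems. Section 3 applies the results to fully coupled systems.

## 2. Preliminaries

Fix $T>0$ and $d\ge0$. The filtration is the completed one generated by a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$ on $\mathbb R^+\times E$, where $E=\mathbb R^l\setminus\{0\}$. The intensity $\lambda$ is $\sigma$-finite, and $\tilde\mu$ is the compensated measure. Controls and stochastic integrands are predictable and square integrable.

A *convex body* is a nonempty compact convex set, and $h_K$ is its support function. The positive constants $C$ and $c$ may change from line to line.

### 2.1. Problem Formulation

We take the linear time-invariant case of the system in [4]:

$$
\begin{aligned}
dx&=\bar b(x,y,z,k,u,v)\,dt+\bar\sigma(x,y,z,k,u)\,dB+\int_E\bar h(x,y,z,k,v)(e)\,\tilde\mu(dt\,de),\\
dy&=-\bar g(x,y,z,k,u,v)\,dt+z\,dB+\int_Ek(e)\,\tilde\mu(dt\,de),\qquad y(T)=\Phi x(T).
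\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the controls are $u$ and $v$, and $k,v,\bar h$ take values in spaces $L^2(\lambda)$. All coefficients are bounded linear maps, independent of $(t,\omega)$. If $m=0$, we speak of a *forward system*. We always assume the following.

**(A1)** The maps $u\mapsto\bar\sigma$ and $v\mapsto\bar h$ are invertible.

For $m\ge1$, the system is *monotone* if it satisfies the condition of [17] used in [4].

**(A2)** For some full-rank $m\times n$ matrix $G$, we have $\langle\Phi x,Gx\rangle\ge\mu_1|Gx|^2$ and, when $u=v=0$,

$$
-\langle\bar g,Gx\rangle+\langle G\bar b,y\rangle+\langle G\bar\sigma,z\rangle+\langle G\bar h,k\rangle\le-\beta_1|Gx|^2-\beta_2\big(|G^\top y|^2+|G^\top z|^2+\|G^\top k\|^2\big).\tag{2}
$$

The constants are nonnegative, with $\beta_1+\beta_2>0$ and $\beta_2+\mu_1>0$. Also $\beta_1,\mu_1>0$ if $m>n$, and $\beta_2>0$ if $m<n$.

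For a convex body $K\subset\mathbb R^n$, the *feasible set* is

$$
\mathcal R_T(K)=\{(x(0),y(0)):\ \text{(1) holds for some controls and } x(T)\in K\text{ a.s.}\}.
$$

It gives the feasible initial states, together with the optimal value of every cost of the form $\gamma(y(0))$.

**Problem I.** Decide whether the system *determines the constraint*, that is, whether $K\mapsto\mathcal R_T(K)$ is injective.

**Remark 1.** If $y(0)$ is not recorded, injectivity can fail for an elementary reason. Take $n=m=d=1$, $\bar b=u+z$, $\bar\sigma=u-y$, $\bar h=v$, $\bar g=x$, and $\Phi=1$. This system is monotone, and a constant terminal state $\xi$ gives $x(0)=\xi(\cos T-\sin T)$. At $T=\pi/4$, all translates of $K$ have the same feasible values of $x(0)$.

### 2.2. Backward Formulation

Following [4], we use (A1) to replace $(u,v)$ by $(p,q)=(\bar\sigma,\bar h)$. Put $N=n+m$, $X=(x,y)$, $Z=(p,z)$, and $Q=(q,k)$. Then (1) reads

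$$
dX=-\Big(AX+\sum_iC_iZ_i+\int_ED(e)Q(e)\lambda(de)\Big)dt+\sum_iZ_i\,dB^i+\int_EQ(e)\,\tilde\mu(dt\,de),\tag{3}
$$

with $N\times N$ matrices $A,C_i,D(e)$ and $\int|D|^2d\lambda<\infty$. For $m=0$, all such coefficients occur. The constraint becomes $X(T)\in\hat K=\{(x,\Phi x):x\in K\}$. The adjoint equation is

$$
d\Gamma=A^\top\Gamma\,dt+\sum_iC_i^\top\Gamma\,dB^i+\int_ED(e)^\top\Gamma_-\,\tilde\mu(dt\,de),\qquad\Gamma_0=I.
$$

Let $\mathcal C$ be the space of continuous functions on $\mathbb R^N$ that are positively homogeneous of degree one. We identify it with $C(\mathbb S)$, where $\mathbb S$ is the unit sphere. The process $\Gamma$ has independent stationary multiplicative increments and is continuous in $L^2$. Hence

$$
\mathcal P_tF(\theta)=\mathbb E\,F(\Gamma_t\theta)
$$

is a strongly continuous semigroup on $\mathcal C$. We denote its generator by $L$.

**Lemma 2.** *The set $\mathcal R_T(K)$ is a convex body with support function $\mathcal P_Th_{\hat K}$.*

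*Proof.* Equation (3) has a unique solution for each square integrable terminal value [18]. Itô's formula gives $\langle X(0),\theta\rangle=\mathbb E\langle X(T),\Gamma_T\theta\rangle$. The $\hat K$-valued terminal values form a convex, weakly compact subset of $L^2$, so $\mathcal R_T(K)$ is a convex body. A measurable choice of a maximizer of $\langle\cdot,\Gamma_T\theta\rangle$ on $\hat K$ gives the formula. $\square$

Suppose that $\int|D|\,d\lambda<\infty$. Put $A_0=A-\int D\,d\lambda$, and let $\nu$ be the image of $\lambda|_{\{D\ne0\}}$ under $J=I+D^\top$. Then $\Gamma$ has drift matrix $A_0^\top$ and diffusion matrices $C_i^\top$, and it is multiplied on the left by $J$ at rate $\nu(dJ)$. We call $(A_0,C_i,\nu)$ the *data* and use two facts about them.

(a) If $\lambda$ is nonatomic, all data with $\int(|J-I|+|J-I|^2)\,d\nu<\infty$ and with total mass at most $\lambda(E)$ come from a forward system. Indeed, such a $\nu$ is the image of $\lambda$ restricted to a subset, and we set $D=0$ elsewhere.

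(b) Adding to $\nu$ a finite measure $\nu'$, of mass $|\nu'|$ and with finite second moment, changes $L$ into

$$
L+\mathcal J_{\nu'}-|\nu'|,\qquad\mathcal J_{\nu'}F=\int F(J\,\cdot)\,\nu'(dJ).\tag{4}
$$

This follows by conditioning on the first added jump. The operator $\mathcal J_{\nu'}$ is bounded.

**Lemma 3.** *Let $m\ge0$. If $n=1$, or if $d=0$ and $\lambda(E)<\infty$, the system determines the constraint.*

*Proof.* If $n=1$, then $\hat K=\alpha w+\rho[-w,w]$ with $w=(1,\Phi)$, $\alpha\in\mathbb R$, and $\rho\ge0$. Thus

$$
\mathcal P_Th_{\hat K}(\theta)=\alpha\langle e^{TA}w,\theta\rangle+\rho\,\mathbb E|\langle w,\Gamma_T\theta\rangle|.
$$

The expectation is at least $|\langle e^{TA}w,\theta\rangle|$, and $e^{TA}w\neq0$. So the odd part determines $\alpha$ and the even part determines $\rho$.

In the second case, (4) shows that $L$ is a bounded perturbation of the generator of the group $F\mapsto F(e^{tA_0^\top}\cdot)$. Therefore $L$ generates a group, and $\mathcal P_T$ is invertible. $\square$

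### 2.3. Uniqueness in the Plane

We begin with an abstract criterion. Let $s_j$ denote singular values, and let $\mathfrak S_p$ be the class of compact operators with $\sum s_j^p<\infty$. For $\Xi$ of trace class with $I+\Xi$ invertible, we use the following bounds [19, Chapters IV and V]:

$$
|\det(I+\Xi)|\le\prod_j(1+s_j(\Xi)),\qquad|\det(I+\Xi)|\,\|(I+\Xi)^{-1}\|\le\prod_j(1+s_j(\Xi)).\tag{5}
$$

**Lemma 4.** *On a complex Hilbert space, let $\mathcal A$ generate a strongly continuous semigroup and $\mathcal A_1$ an analytic one. Suppose that, for some $p<1$,*

$$
(\omega-\mathcal A)^{-1}-(\omega-\mathcal A_1)^{-1}\in\mathfrak S_p\quad\text{for all large }\omega.
$$

*Then $e^{T(\mathcal A+\mathcal B)}$ is injective for every bounded operator $\mathcal B$.*

*Proof.* Let $R$ and $R_1$ be the two resolvents. For large $\omega$, adding $\mathcal B$ to both generators changes their difference into $(I-R\mathcal B)^{-1}(R-R_1)(I-\mathcal BR_1)^{-1}$, and it preserves analyticity. So we may take $\mathcal B=0$. After a shift, we may also take $\omega=0$ and assume

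$$
\|z(z-\mathcal A_1)^{-1}\|\le C\quad\text{on }\Sigma=\{|\arg z|<\alpha\},
$$

where $\pi/2<\alpha<\pi$ and $p\alpha<\pi/2$.

Suppose that $e^{T\mathcal A}f=0$. The function $U(z)=\int_0^Te^{-zt}e^{t\mathcal A}f\,dt$ is entire of exponential type, and $(z-\mathcal A)U(z)=f$. On $\Sigma$, the operator $(I+zR_1)^{-1}=I-z(z-\mathcal A_1)^{-1}$ is uniformly bounded, and

$$
(I+\Xi(z))U(z)=(I+zR_1)^{-1}Rf,\qquad\Xi(z)=z(I+zR_1)^{-1}(R-R_1).
$$

Put $\Delta=\det(I+\Xi)$, and let $u=\langle U,g\rangle$ for a fixed vector $g$. The analytic function $\Delta$ tends to $1$ as $z\to0$. By (5), both $\Delta$ and $\Delta u$ are $O(e^{C|z|^p})$ on $\Sigma$.

Multiplying both by $e^{-C'z^p}$ with $C'$ large, we see that $u$ is a quotient of bounded analytic functions on $\Sigma$. By Nevanlinna's theorem [20, Chapter 2], $\log^+|u|$ has a harmonic majorant there. Fix $\alpha'\in(\pi/2,\alpha)$. Harnack's inequality gives

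$$
\log^+|u(z)|\le C(1+|z|^{\pi/(2\alpha)})\quad\text{for }\arg z=\pm\alpha'.
$$

For each $\varepsilon>0$, the function $e^{\varepsilon z}u(z)$ is therefore bounded on these two rays. On the imaginary axis it is bounded independently of $\varepsilon$. The rays cut the left half-plane into three sectors of opening less than $\pi$. By the Phragmén–Lindelöf theorem, $e^{\varepsilon z}u$ is bounded in that half-plane, and hence bounded by its supremum on the imaginary axis.

Letting $\varepsilon\to0$, we find that $u$ is bounded on the left half-plane. It is also bounded on the right half-plane and tends to zero as $z\to+\infty$. Thus $u=0$ for every $g$, and $f=0$. $\square$

**Lemma 5.** *If $N=2$ and $\lambda(E)<\infty$, then $\mathcal P_T$ is injective on $H^1(\mathbb S)$.*

*Proof.* Write $f(\phi)=F(\theta)$ with $\theta=(\cos\phi,\sin\phi)$. Primes and $\partial$ denote derivatives in $\phi$, and $\|\cdot\|$ is the norm of $L^2(\mathbb S)$.

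*Step 1: reduction to $L^2$.* Let $f_J$ correspond to $F(J\,\cdot)$. The area of a planar convex body is $\frac12\int(h_K^2-h_K'^2)$, and $h_K(J\,\cdot)=h_{J^\top K}$. Every smooth real $f$ is a difference of support functions, so polarization gives

$$
\|f_J\|^2-\|f_J'\|^2=|\det J|\,\big(\|f\|^2-\|f'\|^2\big).
$$

Since $\|f_J\|_\infty\le|J|\,\|f\|_\infty$, it follows that $\|f_J\|_{H^1}\le C|J|\,\|f\|_{H^1}$. Hence $\mathcal J_\nu$ is bounded on $H^1$, and so is the semigroup $\mathcal P_t^0$ with data $(A_0,C_i,0)$.

For smooth $f$, Itô's formula gives $\mathcal P^0_tf-f=\int_0^t\mathcal P_s^0L_0f\,ds$, where

$$
L_0f=af''+bf'+c_1f,\qquad a=\tfrac12\sum_i\sigma_i^2,\qquad\sigma_i=\langle C_i^\top\theta,\theta^\perp\rangle,\qquad b=\langle A_0^\top\theta,\theta^\perp\rangle,
$$

and $c_1$ is smooth. So $\mathcal P^0_t$ is strongly continuous on $H^1$. It preserves $C^\infty$, because without jumps $\Gamma_t$ and $\Gamma_t^{-1}$ have all moments. Thus $C^\infty$ is a core for its generator [21, II.1.7].

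The map $1+\partial$ is an isomorphism of $H^1$ onto $L^2$. With $\mathcal Av=(av')'+bv'$, we have

$$
(1+\partial)L_0f-\mathcal A(1+\partial)f=(b'-a')f'+(1+\partial)(c_1f).
$$

The right side is bounded from $H^1$ to $L^2$. By (4), $\mathcal P_t$ is therefore similar to $e^{t(\mathcal A+\mathcal B)}$ on $L^2$. Here $\mathcal B$ is bounded, and $\mathcal A$ now denotes the closure from $C^\infty$, which is a generator.

*Step 2: $a\equiv0$, or $b$ vanishes at every zero of $a$.* The coefficients are analytic, so $|a'b|\le Ca$. Put $S=-\partial a\partial$ and $V=b\partial+b'/2$. The operator $V$ is skew-symmetric, and integration by parts gives

$$
2\operatorname{Re}\langle Vg,Sg\rangle=\int(2ab'-a'b)|g'|^2+\operatorname{Re}\int ab''g\bar g'\le C_*\big(\langle Sg,g\rangle+\|g\|^2\big).
$$

Let $w\in C_c^\infty((0,\infty)\times\mathbb S)$, $\varphi(t)=\tau e^{(C_*+1)t}$, and $g=e^\varphi w$. Then

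$$
e^\varphi(w_t+Sw-Vw)=(g_t-Vg)+(S-\dot\varphi)g.
$$

Expanding the square and integrating in time, we get

$$
\begin{aligned}
\int e^{2\varphi}\|w_t+Sw-Vw\|^2dt&\ge\int\Big(\|(S-\dot\varphi)g\|^2+\ddot\varphi\|g\|^2-C_*\langle Sg,g\rangle-C_*\|g\|^2\Big)dt\\
&\ge\int\big(\ddot\varphi-C_*\dot\varphi-C_*-C_*^2/4\big)\|g\|^2dt.
\end{aligned}
$$

Now $\ddot\varphi-C_*\dot\varphi\ge\tau$, and bounded terms can be absorbed. For large $\tau$ we obtain

$$
\int e^{2\varphi}\|w_t-(\mathcal A+\mathcal B)w\|^2dt\ge\frac\tau4\int e^{2\varphi}\|w\|^2dt.\tag{6}
$$

By the core property, (6) extends to compactly supported $w$ that are $C^1$ in $L^2$ and continuous in the domain of $\mathcal A$.

Suppose that $v(t)=e^{t(\mathcal A+\mathcal B)}v_0$ vanishes for $t\ge T$. After applying a resolvent, we may assume that $v_0$ lies in the domain. Take $w=\chi(t)v(t)$, where $\chi=0$ near $0$ and $\chi=1$ on $[\varepsilon,\infty)$. Then (6) gives $\tau\int_\varepsilon^\infty\|v\|^2dt\le C_\varepsilon$ for all large $\tau$. As $\varepsilon$ is arbitrary, $v_0=0$.

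*Step 3: $a\not\equiv0$, and $b\ne0$ at some zero of $a$.* The $\sigma_i$ and $b$ are quadratic forms in $\theta$, so the zeros of $a$ have order two or four. A zero $\phi_0$ of order four makes every $\sigma_i$ a multiple of $\sin^2(\phi-\phi_0)$. The only zeros of $a$ are then $\phi_0$ and $\phi_0+\pi$, and $b$ is nonzero at both. Thus $a$ vanishes to order exactly two at every common zero of $a$ and $b$.

Let $O=\{b\ne0\}$. Choose $0\le a_1\in C_c^\infty(O)$ that is positive at the zeros of $a$ in $O$. Then $b^2\le C(a+a_1)$, so $-(\mathcal A+\partial a_1\partial)$ is sectorial on $C^\infty$. Let $-\mathcal A_1$ be its Friedrichs extension. The operator $\mathcal A_1$ generates an analytic semigroup [22, Chapters VI and IX].

Let $R$ and $R_1$ be the resolvents of $\mathcal A$ and $\mathcal A_1$ at a large $\omega$. Since $a+a_1>0$ on $O$, elliptic regularity shows that $R_1^*$ maps $L^2$ into $H^2_{\rm loc}(O)$. By the closed graph theorem and duality, $R_1\partial a_1\partial$ extends to a bounded operator. Choose $\chi\in C_c^\infty(O)$ equal to one near the support of $a_1$. On the dense set $(\omega-\mathcal A)C^\infty$,

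$$
R-R_1=-(R_1\partial a_1\partial)\,\chi R.\tag{7}
$$

It remains to estimate the singular values of $\chi R$. For smooth $v$, put $M=\|\mathcal Av\|+\|v\|$. Pairing $\mathcal Av$ with $v$ gives $\int a|v'|^2\le CM^2$. Also

$$
\operatorname{Re}\langle\mathcal Av,bv'\rangle=\|bv'\|^2+\frac12\int(a'b-ab')|v'|^2.
$$

Since $a'^2\le Ca$, we get $\|bv'\|\le CM$, and then $\|av''\|\le CM$. Hence $w=\chi v$ satisfies $\|w'\|+\|aw''\|\le CM$.

For large $j$, put $\delta=j^{-1/5}$. Interpolate $w$ linearly, with mesh at most $\delta/j$ within distance $\delta$ of the zeros of $a$, and with mesh at most $1/j$ elsewhere. In the second region $a\ge c\delta^4$. The interpolation operator has rank $O(j)$, and its $L^2$ error is at most

$$
C(\delta/j+\delta^{-4}j^{-2})M\le Cj^{-6/5}M.
$$

Thus $s_j(\chi R)=O(j^{-6/5})$. By (7), Lemma 4 applies with any $p\in(5/6,1)$. $\square$

### 2.4. Extinction in Finite Time

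Let $\mathcal E\subset\mathcal C$ consist of the real even functions that are smooth on $\mathbb S$.

**Lemma 6.** *Let $r=1$, or let $r=2$ and $d\ge1$. For every $N\ge r+1$ and $T>0$, there are data $(A_0,C_i,\nu)$ and nonzero $F_0,\pi_0\in\mathcal E$ such that:*

*(i) $\mathcal P_tF_0\in\mathcal E$ for all $t\ge0$, and $\mathcal P_TF_0=0$;*

*(ii) $\pi_0$ is orthogonal in $L^2(\mathbb S)$ to every $\mathcal P_tF_0$;*

*(iii) $\nu$ is carried by invertible matrices, and $\int|J-I|(|J|+|J^{-1}|)^p\,\nu(dJ)<\infty$ for every $p\geq 0$.*

*If $r=1$, all $C_i$ vanish. If $r=2$, the mass of $\nu$ and $\int|J-I|^2d\nu$ can be made arbitrarily small.*

*Proof.* *Step 1: two models.* We start from an equation $dY=\Lambda Y\,dt+d\mathcal Z$ in $\mathbb R^r$, where $\Lambda$ is a symmetric matrix and $\mathcal Z$ is a symmetric Lévy process with $\mathbb E\,e^{i\langle\eta,\mathcal Z_t\rangle}=e^{-t\psi(\eta)}$. Let $\mathcal L_0$ be its generator. If $\dot\eta=\Lambda\eta$, then

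$$
(\partial_s-\mathcal L_0)\big[w(s)\cos\langle\eta(s),\xi\rangle\big]=\big(\dot w+\psi(\eta)w\big)\cos\langle\eta,\xi\rangle.\tag{8}
$$

Put

$$
t_j=\log(1-2^{-j-1}),\qquad I_j=[t_j-2^{-j-5},\,t_j+2^{-j-5}].
$$

Since $t_j-t_{j-1}\ge2^{-j-1}$, the $I_j$ are disjoint intervals in $(-1,0)$ that accumulate at $0$.

For $r=1$, take $\Lambda=1$, $\varrho_j=2^{4j^2}$, and

$$
\psi(\eta)=\sum_{i\ge1}4^i\Big(1-e^{-(4^{-i}\eta/\varrho_i)^2}\cos\frac{2\pi2^i\eta}{\varrho_i}\Big),\qquad\eta_j(s)=\varrho_je^s.
$$

The Lévy measure is an infinite mixture of Gaussian laws. All its absolute moments of order at least one are finite.

For $r=2$, take $\mathcal Z=(0,\sqrt2B^1)$, so that $\psi(\eta)$ is the square of the second coordinate, and

$$
\Lambda=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\eta_j(s,\zeta)=4^j\zeta\big(\cosh(s-t_{j-1}),\,\sinh(s-t_{j-1})\big),\qquad\zeta\in(\tfrac34,3).
$$

When $r=1$, the variable $\zeta$ and all cutoffs in it are to be omitted below.

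In both models $\partial_s\eta_j=\Lambda\eta_j$. Also $\eta_{j+1}=M_j\eta_j$ for a constant symmetric matrix $M_j$ with $|M_j^{\pm1}|\le e^{Cj}$. For $s\in(-1,0)$, the map $\eta_j$ is a diffeomorphism onto an open set $O_j$. The sets $\pm O_j$, $j\geq1$, are disjoint and lie outside the unit ball. Put $\psi_j=\psi\circ\eta_j$. The derivatives of order at most $p$ of $\eta_j$, $\eta_j^{-1}$, and $\psi_j$ are bounded by $e^{C_pj^2}$.

We claim that, for large $j$,

$$
\psi_j-\psi_{j+1}\ge c\,4^j\quad\text{for }s\in I_j.\tag{9}
$$

For $r=2$, this follows from $\sinh^2(s-t_{j-1})\ge4^{-j}/16$ and $16\sinh^2(s-t_j)\le4^{-j}/32$ on $I_j$.

For $r=1$, evaluate the series at $\varrho_je^s$. Its terms with $i>j$ are $O(16^i\varrho_j^2/\varrho_i^2)$. The Gaussian factor is at most $\exp(-c4^j)$ for $i<j$, and it equals $1-O(16^{-j})$ for $i=j$. Therefore

$$
\psi_j(s)=\sum_{i\le j}4^i-4^j\cos(2\pi2^je^s)+O(1).
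$$

On $I_j$ we have $2\pi2^je^s\equiv\pi+\delta\pmod{2\pi}$ with $|\delta|\le\pi/16$. Thus

$$
\psi_j-\psi_{j+1}=4^j\big(\cos\delta-4(1-\cos2\delta)\big)+O(1),
$$

and the bracket exceeds $1/2$.

*Step 2: a vanishing function.* Fix $j_0$ so large that (9) holds for $j\ge j_0$ and $s_0=t_{j_0-1}$ satisfies $|s_0|\le T$. Define

$$
\Psi_{j_0}(s,\zeta)=\int_{s_0}^s\psi_{j_0},\qquad\Psi_{j+1}(s,\zeta)=\Psi_j(t_j,\zeta)+\int_{t_j}^s\psi_{j+1}.
$$

Choose smooth cutoffs $\chi_j$ on $[s_0,\infty)$, with $p$th derivatives $O(2^{pj})$, as follows. The function $\chi_j$ rises from $0$ to $1$ inside the first quarter of $I_{j-1}$, and it returns to $0$ inside the last quarter of $I_j$. The first one, $\chi_{j_0}$, starts at $1$ and has no rise. Put

$$
w_j=\chi_je^{-\Psi_j},\qquad W(s,\zeta,\xi)=\sum_{j\ge j_0}w_j(s,\zeta)\cos\langle\eta_j(s,\zeta),\xi\rangle.
$$

Call a sequence of functions *negligible* if their derivatives of each order $p$ are $O(\exp(C_pj^2-c2^j))$.

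Since $\psi\ge0$, each $\Psi_j$ is nondecreasing in $s$, and (9) gives $\Psi_j(t_j)\ge c2^j$. By (9) again, $\Psi_j\ge\Psi_{j-1}$ on the left half of $I_{j-1}$. Hence $\Psi_j\ge\Psi_{j-2}(t_{j-2})$ on the support of $\chi_j$ for $j\ge j_0+2$, and $(w_j)$ is negligible. So $W$ is smooth, it is bounded together with its derivatives in $\xi$, and it vanishes for $s\ge0$. By (8),

$$
(\partial_s-\mathcal L_0)W=\sum_j\dot\chi_je^{-\Psi_j}\cos\langle\eta_j,\xi\rangle.\tag{10}
$$

*Step 3: jumps that produce the right side of (10).* Let $\vartheta\in C_c^\infty(\frac34,3)$ equal one on $[1,2]$. Define $\gamma_j^+$ on $O_j$ and $\gamma_j^-$ on $O_{j+1}$ by

$$
\gamma_j^+\circ\eta_j=\vartheta(\zeta)\mathbf 1_{I_j}\dot\chi_{j+1}e^{\Psi_j-\Psi_{j+1}},\qquad\gamma_j^-\circ\eta_{j+1}=\vartheta(\zeta)\mathbf 1_{I_j}\dot\chi_je^{\Psi_{j+1}-\Psi_j}.
$$

Extend them evenly, and by zero, to functions in $C_c^\infty(\mathbb R^r)$. By (9), both exponents are at most $-c2^j$ on the respective supports. So these functions are negligible, with constants independent of $j_0$.

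Next we make them Fourier transforms of positive measures, outside the unit ball. Fix an even Schwartz function $\varphi\ge0$ such that $\varphi\ge1$ on the unit ball and $\hat\varphi$ is supported in the open unit ball. For $\gamma=\gamma_j^\pm$, let $\check\gamma$ be the inverse Fourier transform and put

$$
\gamma^*(a)=\sup_{|a'-a|\le1}|\check\gamma(a')|,\qquad\kappa_j^\pm=\check\gamma+\gamma^**\varphi.
$$

The unit ball has volume greater than one, so $\gamma^**\varphi\ge|\check\gamma|$. Thus $\kappa_j^\pm$ is even and nonnegative, and its Fourier transform equals $\gamma_j^\pm$ outside the unit ball. Each of its moments is $O(\exp(Cj^2-c2^j))$.

Add to $Y$ the jumps $\xi\mapsto M_j^{\pm1}\xi+a$ at rate $\kappa_j^\pm(a)\,da$, for $j\ge j_0$. Their total rate $c_0$ is finite, and it tends to zero as $j_0\to\infty$. For $|\eta|\ge1$,

$$
\int\cos\langle\eta,M_j^{\pm1}\xi+a\rangle\,\kappa_j^\pm(a)\,da=\gamma_j^\pm(\eta)\cos\langle M_j^{\pm1}\eta,\xi\rangle.
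$$

Let $\zeta\in[1,2]$. Since the $\pm O_j$ are disjoint, the jumps with density $\kappa_j^+$ act only on the $j$th term of $W$. They produce the term of (10) that comes from the rise of $\chi_{j+1}$, because $\chi_j=1$ there. In the same way, $\kappa_j^-$ acts only on term $j+1$ and produces the term that comes from the fall of $\chi_j$.

If $\mathcal L$ is the generator of the modified process, we thus have $\partial_sW=(\mathcal L+c_0)W$. For the process $Y^\xi$ started at $\xi$, Itô's formula yields

$$
\mathbb E\,W(s,\zeta,Y_t^\xi)=e^{-c_0t}\,W(s+t,\zeta,\xi),\qquad s\ge s_0,\ \zeta\in[1,2].\tag{11}
$$

*Step 4: passage to a linear system.* First let $N=r+1$. All motions of $Y$ are affine, so $\Gamma_t(1,\xi)=(1,Y_t^\xi)$ defines a linear adjoint process. Its data are

$$
A_0=\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\a&M\end{pmatrix},\qquad C_1^\top\theta=(0,0,\sqrt2\,\theta_0)\ \text{ if }r=2.\tag{12}
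$$

All other $C_i$ vanish, and $M=I$ for the jumps of $\mathcal Z$. The moment bounds above give (iii) and the smallness assertion.

Choose a smooth probability density $\rho$ with compact support in $(s_0,\min I_{j_0})\times(1,2)$, and put

$$
g_t(\xi)=e^{-c_0t}\iint W(s+t,\zeta,\xi)\rho(s,\zeta)\,ds\,d\zeta.
$$

After the changes of variables $\eta=\eta_j(s+t,\zeta)$, the Fourier transform of $g_t$ is a sum of negligible test functions supported in the sets $O_j\cup(-O_j)$. Hence $g_t$ is a Schwartz function whose Fourier transform vanishes on the unit ball. Moreover $g_0(0)>0$ and $g_T=0$.

For $\theta=(\theta_0,\theta')$, set $F_t(\theta)=|\theta_0|\,g_t(\theta'/\theta_0)$, with value zero when $\theta_0=0$. Then $F_t\in\mathcal E$, and (11) says that $\mathcal P_tF_0=F_t$. This proves (i). If $N>r+1$, we add coordinates on which $\Gamma$ is the identity and multiply $g_t$ by a Gaussian function of them.

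Finally, take a nonzero real Schwartz function $\varphi_1$ on $\mathbb R^{N-1}$ with Fourier transform supported in the open unit ball. On $\mathbb S$, put $\pi_0(\theta)=|\theta_0|^{-N-1}\varphi_1(\theta'/\theta_0)$. Then $\int_{\mathbb S}F_t\pi_0=2\int g_t\varphi_1\,d\xi=0$, which is (ii). $\square$

### 2.5. Determination of the Constraint

We can now answer Problem I for forward systems.

**Theorem 7.** *Let $\lambda$ be nonzero and nonatomic, and let $T>0$. Every forward system in $\mathbb R^n$ determines the constraint if and only if one of the following holds:*

*(i) $n=1$;*

*(ii) $\lambda(E)<\infty$ and $d=0$;*

*(iii) $\lambda(E)<\infty$ and $n=2$.*

*These conditions are sufficient for every $\lambda$. When none holds, some forward system gives the same feasible set to the unit ball and to a different convex body.*

*Proof.* Support functions are Lipschitz, so sufficiency follows from Lemmas 2, 3, and 5.

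If none of the conditions holds, then either $n\ge2$ and $\lambda(E)=\infty$, or $n\ge3$, $d\ge1$, and $\lambda(E)<\infty$. Apply Lemma 6 with $r=1$ in the first case. In the second, take $r=2$ and $\nu$ of mass at most $\lambda(E)$. By (a), the data come from a forward system.

For small $\varepsilon>0$, the Hessian of $|\theta|+\varepsilon F_0(\theta)$ is positive definite on $\theta^\perp$. This function is therefore the support function of a convex body other than the unit ball. By Lemma 2, the two bodies have the same feasible set. $\square$

The loss of information is not confined to special pairs of bodies.

**Theorem 8.** *Let $\lambda$ be nonzero and nonatomic, and suppose that none of (i)–(iii) in Theorem 7 holds. Let $K\ne K'$ be origin-symmetric convex bodies in $\mathbb R^n$ with support functions smooth on $\mathbb S$. Then $\mathcal R_T(K)=\mathcal R_T(K')$ for some forward system and some $T>0$ if and only if neither body contains the other. If $\lambda(E)=\infty$, the horizon $T$ may be prescribed.*

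*Proof.* Put $f=h_K-h_{K'}$.

*Necessity.* If $K'\subset K$, then $f\ge0$ and $f\ne0$. For large $j$, the matrix $\Gamma_{T/j}$ is invertible with positive probability. The same is true of $\Gamma_T$, which is a product of $j$ independent copies of it. Hence $\int_{\mathbb S}\mathcal P_Tf>0$, and the feasible sets differ.

*Sufficiency.* Now $f$ changes sign, so there is a strictly positive $\pi_1\in\mathcal E$ orthogonal to $f$. Take the data and the functions $F_0,\pi_0$ from Lemma 6, with $r=1$ if $\lambda(E)=\infty$ and $r=2$ otherwise.

By Itô's formula, $\mathcal E$ lies in the domain of $L$. On $\mathcal E$, the operator $L$ is the sum of a differential operator with smooth coefficients and $\int(F(J\,\cdot)-F)\,\nu(dJ)$. The transpose of $F\mapsto F(J\,\cdot)$ on $\mathbb S$ is $\alpha\mapsto|\det J|^{-1}\alpha(J^{-1}\cdot)$, where $\alpha$ is extended homogeneously of degree $-n-1$. As maps from $C^{j+1}$ to $C^j$, both differ from the identity by at most $C|J-I|(|J|+|J^{-1}|)^p$, with $p$ depending on $j$. By Lemma 6(iii), both $L$ and its transpose map $\mathcal E$ into $\mathcal E$.

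Rescale $F_0$ and $\pi_0$ to have the same $L^2$ norms as $f$ and $\pi_1$. Both pairs are orthogonal. So some orthogonal map $U$ of the span of these four functions satisfies $UF_0=f$ and $U\pi_0=\pi_1$. Extend $U$ by the identity on the orthogonal complement. The operators $U-I$ and $U^{-1}-I$ have finite rank and smooth even kernels. Therefore, on $\mathcal E$,

$$
ULU^{-1}-L=\sum_{j=1}^q\langle\alpha_j,\cdot\rangle\,\omega_j,\qquad\alpha_j,\omega_j\in\mathcal E.\tag{13}
$$

The function $v(t)=U\mathcal P_tF_0$ satisfies

$$
\dot v=ULU^{-1}v,\qquad v(0)=f,\qquad v(T)=0,\qquad\langle\pi_1,v(t)\rangle=0.
$$

It remains to realize (13) by jumps. Every smooth even function on $\mathbb S$ is the cosine transform of a continuous even function [23, Section 3.5]. So we can write $\omega_j(\theta)=\int_{\mathbb S}|\langle b,\theta\rangle|\rho_j(b)\,db$ with $\rho_j$ continuous. For large $M$, the function

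$$
\sum_j\alpha_j(a)\rho_j(b)+M\pi_1(a)
$$

is a positive density on $\mathbb S\times\mathbb S$. Let $\nu'$ be its image under $(a,b)\mapsto ab^\top$. For even $F\in\mathcal C$ we have $F(ab^\top\theta)=F(a)|\langle b,\theta\rangle|$. Hence $\mathcal J_{\nu'}$ agrees with (13) on the functions in $\mathcal E$ that are orthogonal to $\pi_1$.

By (4), $e^{-|\nu'|t}v(t)$ solves the Cauchy problem for the data $(A_0,C_i,\nu+\nu')$. The corresponding semigroup thus sends $f$ to zero at time $T$.

If $\lambda(E)=\infty$, these data come from a forward system by (a). Otherwise $\nu+\nu'$ is finite, and we replace the data by $(\varepsilon A_0,\sqrt\varepsilon\,C_i,\varepsilon(\nu+\nu'))$ with $\varepsilon$ small. Then (a) applies, and the horizon becomes $T/\varepsilon$. Lemma 2 completes the proof. $\square$

## 3. Application: Monotone Fully Coupled Systems

We return to (1) with $m\ge1$. The planar case of Theorem 7 does not survive coupling, even with a scalar backward component whose initial value is recorded.

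**Theorem 9.** *Let $\lambda$ be nonzero and nonatomic, and let $T>0$. Every monotone system (1) with forward dimension $n$ and arbitrary $m\ge1$ determines the constraint if and only if $n=1$, or $d=0$ and $\lambda(E)<\infty$. In all other cases there is a monotone counterexample with $m=1$.*

*Proof.* Sufficiency is Lemma 3. For the converse, it is enough to treat $n=2$ and $m=1$. In higher dimensions we add forward coordinates with zero drift and their own controls, pad $G$ with zeros, and use constraints $K\times\{0\}$. Write $x=(x_0,x_1)$, and take

$$
G=(0,1),\qquad\Phi=0,\qquad\bar\sigma=u-G^\top z,\qquad\bar h=v-G^\top k.
$$

Then (A1) holds, and the last two terms on the left of (2) sum to $-|z|^2-\|k\|^2$.

*Case 1: $d\ge1$.* Use the data (12) with $r=2$ and $N=3$, realized by (a). Regard (3) as an equation for $X=(x_0,x_1,y)$. Substituting $p=\bar\sigma$ and $q=\bar h$ turns it into a system (1).

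By (12), the last two components of its drift involve neither $x_0$, nor $q_0$, nor the Brownian integrands. For $u=v=0$ they give

$$
G\bar b=-y+r_1,\qquad\bar g=x_1+r_2,\qquad|r_1|+|r_2|\le C\delta\,(|x_1|+|y|+\|k\|),
$$

where $\delta=\int|D|\,d\lambda+(\int|D|^2d\lambda)^{1/2}$. By Lemma 6, $\delta$ can be made arbitrarily small. The left side of (2) is then at most

$$
-\tfrac12\big(x_1^2+y^2+|z|^2+\|k\|^2\big).
$$

So (A2) holds with $\beta_1=\beta_2=\frac12$ and $\mu_1=0$.

Since $\hat K=K\times\{0\}$, we need an element of the kernel of $\mathcal P_T$ that does not depend on the last coordinate. At $s=s_0$ only the first term of $W$ is present, and

$$
W(s_0,\zeta,\xi)=\cos(4^{j_0}\zeta\xi_1).
$$

For a smooth probability density $\rho$ with compact support in $(1,2)$, put

$$
g(\xi_1)=\int\rho(\zeta)\cos(4^{j_0}\zeta\xi_1)\,d\zeta,\qquad F(\theta_0,\theta_1)=|\theta_0|\,g(\theta_1/\theta_0).
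$$

The function $g$ is a nonzero Schwartz function of one variable, so $F$ is smooth on $\mathbb R^2\setminus\{0\}$. Regarded as a function on $\mathbb R^3$, it satisfies $\mathcal P_TF=0$ by (11). For small $\varepsilon>0$, the unit disc and the planar body with support function $|(\theta_0,\theta_1)|+\varepsilon F$ have the same feasible set.

*Case 2: $d=0$ and $\lambda(E)=\infty$.* Let $A$ and $D$ be the coefficients of the planar counterexample in Theorem 7. By (12), $GA=c_1G$ for a real number $c_1$. Put

$$
\bar b=-Ax-\int_ED(e)v(e)\lambda(de)-G^\top y,\qquad\bar g=-c_1y.
$$

The left side of (2) equals $-y^2-\|k\|^2$, so (A2) holds with $\beta_2=1$ and $\beta_1=\mu_1=0$. The backward equation has only the zero solution, and the forward equation reduces to that counterexample. $\square$

**Remark 10.** In the model (12) with $r=2$, the loss of information needs both noises. If the Brownian motion is removed, Lemma 3 applies. If the jumps are removed and $A_0$ is kept, then on the planes $\theta_0=\pm1$ the operator $\mathcal P_T$ is a Gaussian convolution followed by an invertible linear substitution. This is injective on functions of linear growth, because the Fourier transform of a Gaussian law has no zeros.
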